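# Boundary control of the heat equation with a pointwise state constraint: a quantized exponential law for the contact times

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long time structure of the Lagrange multiplier for minimum energy Robin control of the heat equation, when the temperature at one interior point must stay above a constant level. Let $d$ be the distance from this point to the boundary, and assume that the nearest boundary points are nondegenerate. On an infinite horizon, either the constraint is active at all large times, or the multiplier is eventually a sum of Dirac masses at times $t_n$ with $t_{n+1}-t_n\sim d^2/(4\pi jn)$, where $j$ is an odd integer. On a horizon $T$ there are at least $\exp((2\pi/d^2-o(1))T)$ contact times. For a ball constrained at its centre the first alternative never occurs. If in addition the control may act during the whole past, then $j=1$ and the exponent $2\pi/d^2$ is exact.

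## Keywords

Boundary control, pointwise state constraints, measure multipliers, contact times, turnpike

## 1 THE CONTROL PROBLEM

The state $y$ and the control $v$ are related by

$$\partial_t y-\Delta y=0\ \text{ in }\Omega\times]-\theta,T[,\qquad \partial_ny+by=v\ \text{ on }\Gamma\times]-\theta,T[,\qquad y(-\theta)=y_0. \tag{1}$$

Here $\Omega\subset\mathbb R^N$ is a smooth bounded domain with boundary $\Gamma$, $b>0$ is a constant, $y_0\in L^2(\Omega)$ and $\theta>0$. We also allow $\theta=\infty$, in which case the system starts from rest at time $-\infty$. Given $x_0\in\Omega$, we study

$$\inf\Big\{\tfrac12\int_{-\theta}^T\!\!\int_\Gamma v^2\ \Big|\ y(x_0,t)\ge1\text{ for every }t\in[0,T]\Big\}. \tag{P}$$

Put $d=\operatorname{dist}(x_0,\Gamma)$. We assume throughout:

- (A) The minimizers of $|\xi-x_0|$ on $\Gamma$ form finitely many disjoint closed submanifolds (for instance points), and the Hessian is nondegenerate transversally to them.

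This holds for almost every $x_0$, by Sard's theorem for the normal map. It also holds at the centre of a ball.

Problem (P) has a unique solution. Its multiplier is a measure $\mu\ge0$ carried by the *contact times*, the zeros in $[0,T]$ of the slack $f(t)=y(x_0,t)-1$. We denote their number by $n(T)\le\infty$. A *solution for $T=\infty$* is any limit of solutions along a sequence $T\to\infty$, with $\mu$ converging vaguely.

Optimality conditions such as those of Raymond (1996) say only that $\mu$ is a measure. The stationary problem has a multiplier $\rho>0$, so one might expect a long boundary arc with $\mu\approx\rho\,dt$. Our results describe what happens.

**Theorem 1** *Assume (A) and let $T=\infty$. Either $f(t)=0$ for all large $t$, or the large contact times form a sequence $t_1<t_2<\cdots\to\infty$. In the second case there is an odd integer $j\ge1$ such that*

$$t_{n+1}-t_n\sim\frac{\mu(\{t_n\})}{\rho}\sim\frac{d^2}{4\pi jn},\qquad h_n:=\max_{[t_n,t_{n+1}]}f=e^{-(4\pi+o(1))\sqrt{jn}},$$

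*and $f(t)/h_n=\sin^2\big(\pi\frac{t-t_n}{t_{n+1}-t_n}\big)+o(1)$ uniformly on $[t_n,t_{n+1}]$.*

**Theorem 2** *Assume (A), let $\varepsilon>0$ and put $D(t)=\min(t,T-t)$. There is $C_\varepsilon$, independent of $T$, such that*

$$n(T)\ge e^{(2\pi/d^2-\varepsilon)T}\ \text{ if }C_\varepsilon\le T<\infty,\qquad f(t)\le\exp\big(-e^{(2\pi/d^2-\varepsilon)D(t)}\big)\ \text{ if }D(t)\ge C_\varepsilon .$$

**Theorem 3** *Let $\Omega$ be a ball centred at $x_0$. For all $y_0$, $\theta$ and $T$, every bounded interval contains finitely many contact times, so the second case of Theorem 1 holds. If $\theta=\infty$, then $j=1$ and*

$$\lim_{T\to\infty}\frac{\log n(T)}{T}=\frac{2\pi}{d^2}.$$

**Remark** The mechanism is as follows. A train of Dirac masses of slowly varying frequency $\omega$ acts on the slack through a round trip to the boundary. It is damped by $e^{-d\sqrt{2\omega}}$ and acquires a phase lag $d^2\omega'/(4\omega)$. The slack must vanish at the masses, and this forces the lag to be an odd multiple of $\pi$. We exclude the first case of Theorem 1 only for the ball, and we identify $j$ only for the ball with $\theta=\infty$.

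By parabolic scaling **we assume from now on that $d^2=2$**. Constants $C,c>0$ never depend on $T$. We write $g^*(z)=\overline{g(\bar z)}$.

## 2 THE OPTIMALITY SYSTEM

Let $A$ be $-\Delta$ with the homogeneous Robin condition. Let $k(t)\in L^2(\Gamma)$ be the trace of its heat kernel with pole $x_0$, extended by zero for $t\le0$. It is smooth in $t$, positive for $t>0$, and decays exponentially with its derivatives. We have

$$y(x_0,t)=\int_{-\theta}^t\langle k(t-s),v(s)\rangle\,ds+(e^{-(t+\theta)A}y_0)(x_0).$$

Large positive controls are strictly feasible, so the multiplier rule gives $v(s)=\int k(t-s)\,d\mu(t)$. Put $K(t)=\int\langle k(t+s),k(s)\rangle ds$. This kernel is even and positive definite, and $\rho=1/\int K$. Put $\nu=\mu-\rho\,dt$ on $\mathbb R$.

**Lemma 4** *We have $\mu([t,t+1])\le C$, and $f(t)\le CD(t)^{-1/2}$ on $]0,T[$. For $t>-\theta/2$ the slack is*

$$f=K*\nu+e\,1_{\{t>-\theta/2\}}, \tag{2}$$

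*where $e$ is holomorphic in $\operatorname{Re}t>-\theta$ and $|e(t)|\le Ce^{-c\operatorname{Re}t}$ for $\operatorname{Re}t\ge-\theta/2$. If $\theta=\infty$, then $e=0$.*

We use (2) to define $f$ on all of $\mathbb R$.

*Proof.* After inserting $v$, $y(x_0,t)$ is a bounded term plus the integral against $\mu$ of a nonnegative kernel. This kernel is at least $c$ for $t,t'\ge0$ with $|t-t'|\le1$. Evaluating at contact times bounds $\mu$.

The formula for $v$, used for $s<-\theta$, produces at time $-\theta$ a state $z$ bounded in $L^2(\Omega)$. Thus (2) holds with $e(t)=(e^{-(t+\theta)A}(y_0-z))(x_0)$.

Let $\chi$ be the tent function of height one and half width $l=D(t)/2\ge1$, centred at $t$. Since $f\mu=0$ and $K$ is positive definite,

$$\rho\int\chi^2f=-\int\chi^2f\,d\nu\le-\tfrac12\iint K(s-s')(\chi(s)-\chi(s'))^2d\nu\,d\nu-\int\chi^2e\,d\nu\le C/l .$$

The bound on $f$ follows because $f$ is nonnegative and Lipschitz. Everything passes to the limit $T\to\infty$. ∎

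**Lemma 5** *The Fourier transform $\hat K$ is positive and analytic on $\mathbb R$, and holomorphic in $\operatorname{Re}\tau>0$. For some $c_0>0$ and $\beta\in\mathbb R$,*

$$|\hat K(\tau)|\le C|\tau|^Ce^{-2\operatorname{Re}\sqrt\tau}\ \ (\operatorname{Re}\tau\ge1),\qquad \hat K(\tau)\sim c_0\tau^{-\beta}e^{-2\sqrt\tau}\ \ (|\arg\tau|\le\pi/4,\ \tau\to\infty).$$

*Proof.* Let $G_\zeta$ be the Green function of $A+\zeta$ with pole $x_0$. Then $\hat K(\tau)=\int_\Gamma G_{i\tau}G_{-i\tau}$. For real $\tau$ this is positive, since otherwise $G_{i\tau}$ would have zero Cauchy data.

We have $G_\zeta=\zeta^{-1/2}\int_0^\infty e^{-s\sqrt\zeta}\cos(s\sqrt A)(x_0,\cdot)\,ds$. On $\Gamma$ the wave kernel is a derivative of fixed order of a bounded function of $s$, and it vanishes for $s<d$. Since $\sqrt{i\tau}+\sqrt{-i\tau}=\sqrt{2\tau}$, the upper bound follows.

Let $E_\zeta(r)\sim c_N\zeta^{(N-3)/4}r^{(1-N)/2}e^{-r\sqrt\zeta}$ be the free fundamental solution. On $\Gamma$,

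$$\tfrac12G_\zeta(\xi)+\int_\Gamma(\partial_{n'}+b)E_\zeta(|\xi-\xi'|)\,G_\zeta(\xi')\,d\xi'=E_\zeta(|\xi-x_0|).$$

For small $\varepsilon$, the function $\psi=\min(|\xi-x_0|,d+\varepsilon)$ is $\frac12$-Lipschitz on $\Gamma$. The kernel is bounded by $C(r|E_\zeta'|+|E_\zeta|)$. By scaling, the integral operator therefore has norm $O(|\zeta|^{-1/2})$ on $L^\infty$ with weight $e^{\psi\operatorname{Re}\sqrt\zeta}$, for $|\arg\zeta|\le3\pi/4$. Hence

$$G_\zeta=2E_\zeta+O(|\zeta|^{(N-5)/4}e^{-\psi\operatorname{Re}\sqrt\zeta}),$$

and Laplace's method under (A) gives the asymptotics. ∎

Estimating $(1+t^2)K^{(n)}(t)$ by Fourier inversion, we get for $t\ge-\theta/4$ and every $\varepsilon>0$

$$|f^{(n)}(t)|\le C_\varepsilon(1+\varepsilon)^n4^{-n}(2n)!. \tag{3}$$

Put $P=1/\hat K$. For the ball, $1/G_\zeta$ equals on $\Gamma$ a multiple of $R_\zeta'(d)+bR_\zeta(d)$, where $R_\zeta$ is the radial solution of $\Delta R=\zeta R$ with $R(0)=1$. This function of $\zeta$ is entire of order $1/2$. Its zeros are the numbers $-\sigma_i$, where $\sigma_i\sim(\pi i/d)^2$ are the radial eigenvalues. Consequently, *for the ball*,

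$$p(\zeta):=P(i\zeta)=\rho\prod_i(1-\zeta^2/\sigma_i^2),\qquad|p(\zeta)|\le C(1+|\zeta|)^Ce^{d(\operatorname{Re}\sqrt\zeta+\operatorname{Re}\sqrt{-\zeta})}. \tag{4}$$

Moreover $e$ is then a series in the functions $e^{-\sigma_it}$, so $p(\partial_t)e=0$.

We return to the general case and introduce two kernels:

$$Q(z)=\frac1{2\pi}\int_0^\infty e^{i\tau z}P(\tau)\,d\tau\quad(\operatorname{Im}z>0),\qquad \Xi(\eta)=\frac1{2\pi i}\int_{\operatorname{Re}\tau=1}e^{\tau\eta}\hat K(\tau)\,d\tau .$$

Thus $\hat K(\tau)=\int_0^\infty\Xi(\eta)e^{-\tau\eta}d\eta$ for $\tau>1$.

**Lemma 6** *There are $\alpha_0,\varepsilon_0,C_1>0$ with the following properties.*

- *(a) $Q$ extends holomorphically to $-\alpha_0<\arg z<\pi+\alpha_0$, where $|Q'(z)|\le C|z|^{-2}e^{C_1/|z|}$. For real $z$, $|\operatorname{Re}Q(z)|$ obeys the same bound.*
- *(b) Let $0<\operatorname{Im}z\le1$. If $|\arg z-\pi/2|\le\alpha_0$, then $|Q(z)|\le C|z|^{-2\beta-3/2}|e^{i/z}|$. Otherwise $|Q(z)|\le Ce^{(1-c)/\operatorname{Im}z}$.*
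- *(c) $|\Xi(\eta)|\le C\eta^{-C}e^{-1/\eta}$ for $\eta\le1$, and $|\Xi(\eta)|\le Ce^\eta$ for all $\eta$. For large $\lambda$ there is a holomorphic function $\Xi_\lambda$ on $|\lambda\eta-1|\le\varepsilon_0$ such that $\Xi_\lambda(\eta)\sim c_0\pi^{-1/2}\eta^{2\beta-3/2}e^{-1/\eta}$, and $|\Xi-\Xi_\lambda|\le e^{-1/\eta-c\lambda}$ for real $\eta$.*

*Proof.* $\hat K$ has no zero in some sector $|\arg\tau|\le4\alpha_0$, so we may rotate the ray of integration. This gives (a), since $Q(z)=i\rho/(2\pi z)+O(|z|^{-2})$ at infinity.

On the ray $\sqrt\tau=ir/z$, $r>0$, the exponent $i\tau z+2\sqrt\tau$ equals $(i/z)(1-(r-1)^2)$. This gives the first part of (b). For the second part, a rotation by $\pm\alpha_0$ bounds the real part of the exponent by $\cos\alpha_0/\operatorname{Im}z$.

The first bound of (c) follows by integrating on $\operatorname{Re}\tau=\eta^{-2}$. For the last assertion, integrate along $\sqrt\tau=\lambda(1+ir)$, $|r|\le1/4$, and continue by vertical half-lines in the $\tau$ plane. The central part defines $\Xi_\lambda$ and has a Gaussian saddle at $\sqrt\tau=1/\eta$. The half-lines contribute at most $\lambda^C\exp(\frac{15}{16}\lambda^2\eta-2\lambda)$. ∎

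## 3 THE MULTIPLIER WHERE THE SLACK IS SMALL

Let $m\ge1$. An *$m$-gauge* at $t_0$ is a holomorphic function $\lambda$ on $|z-t_0|\le1/m$, positive on the real axis, with $|\lambda'/\lambda|\le m$. Put $\lambda_0=\lambda(t_0)$ and suppose that $\lambda_0/m$ is large. Define $\Theta$ by $\Theta'=\lambda^2$, $\Theta(t_0)=0$. Let $\eta(z)\approx1/\lambda(z)$ solve $\eta\lambda(z+i\eta)=1$, and put

$$\gamma(z)=z+i\eta(z),\qquad\Psi=i\Theta\circ\gamma-1/\eta=:i\Theta-\Phi-i\ell,\qquad W=\lambda^{2\beta}e^{\Phi},$$

where $\Phi$ and $\ell$ are holomorphic and real on the real axis. Since $\Psi(z)$ is the critical value of $\eta\mapsto i\Theta(z+i\eta)-1/\eta$, we have $\Psi'=i\lambda(\gamma)^2$.

The function $(\Phi+i\ell)/\lambda$ is the value at $h=1/\lambda(z)$ of the critical value of

$$r\mapsto\int_0^r\lambda(z+ihr')^2\lambda(z)^{-2}dr'+1/r .$$

This critical value is holomorphic for $|h|\le c/m$. For real $z$ and $h$, its even part in $h$ is real and its odd part is imaginary. Expanding in $h$ gives, for $|z-t_0|\le1/(2m)$,

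$$\Phi=2\lambda+O(m^2/\lambda_0),\qquad\ell=\lambda'/\lambda+O(m^3/\lambda_0^2). \tag{5}$$

We use the variable $s=x+iy=\lambda_0(z-t_0)$. For a small $\delta>0$ depending only on $K$, let

$$J=[t_0-\delta/m,\,t_0+\delta/m],\qquad E=\int_{\mathbb R\setminus J}(t-t_0)^{-2}e^{2C_1/|t-t_0|}|f(t)|\,dt .$$

We consider sequences of solutions, points and gauges, with the index omitted, that satisfy:

- (H) $\lambda_0/m\to\infty$, $J\subset]0,T[$, and $fW\le Ce^{B|s|}$ on $J$ for a fixed $B\in[0,m]$. Moreover, one of the following holds:
  - $D(t_0)\to\infty$ and $E\to0$;
  - $\Omega$ is the ball, the solution is fixed, $t_0$ converges in $]0,T[$, $m\to\infty$ and $E=o(m)$.

**Proposition 7** *Assume (H).*

*(i) If $B=0$, $m^2\ge c\lambda_0$ and $(\lambda'/\lambda)'\ge cm^2$ on $J$, then $(fW)(t_0)\to0$.*

*(ii) If $m^2/\lambda_0\to0$, there is a contact time within $O(\lambda_0^{-2})$ of $t_0$. Along a subsequence, $(\lambda'/\lambda)(t_0)\to\ell_0$ modulo $2\pi$, and $fW\le q_\infty+o(1)$ locally uniformly in real $s$, where*

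$$q_\infty(s)=e^{2\ell_0s}\sum_kd_ke^{-2\pi ks}.$$

*The sum runs over finitely many integers. Unless it vanishes, its smallest and largest indices are odd.*

*(iii) In the situation of (ii), let real points $s_n$ tend to $s_*$ with $q_\infty(s_*)\ne0$, and put $\zeta=\lambda_0(s-s_n)$. Along a subsequence,*

$$fW\to q_\infty(s_*)\sin^2\big((\zeta-\zeta_0)/2\big)\quad\text{in }C^2_{\rm loc}.$$

*There is exactly one contact time near each point of $\zeta_0+2\pi\mathbb Z$, and its mass is $(2\pi\rho+o(1))\lambda_0^{-2}$.*

*Proof.* Put $L=\delta\lambda_0/m\to\infty$. Constants that multiply $\delta$ do not depend on $\delta$.

We repeatedly use the following *strip principle*. Let a function be subharmonic in a region $|x|<X$ bounded by two graphs in $|y|\le2$. Suppose that it is at most $C'+B|x|$ on the graphs and at most $C\lambda_0$ on the sides, where $|C'|\le C\lambda_0$. Then it is at most $C'+C+B|x|+C\lambda_0e^{(|x|-X)/2}$. This follows by comparison with $\operatorname{Re}\sqrt{s^2+9}$ and $\operatorname{Re}\cosh(s/2)$. We write

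$$\mathcal N=\exp(B|x|+C\lambda_0e^{-cL}).$$

*Step 1: a Cauchy transform.* Put $V(z)=\int_JQ(z-t)f(t)\,dt$ for $y>0$. The convolution $2\operatorname{Re}Q(\cdot+i\eta)*K$ is the Poisson kernel. By (2), the Poisson integral $U$ of $\mu$ therefore satisfies

$$U=\rho+2\operatorname{Re}(V+H),\qquad H(z)=\int_{\mathbb R\setminus J}Q(z-t)f(t)\,dt-\int_{-\theta/2}^\infty Q(z-t)e(t)\,dt .$$

Here $H$ is defined up to an imaginary constant. In the first integral we subtract $i\operatorname{Im}Q(t_0-t)$, and in the second we push the path into the lower half-plane.

By Lemma 6(a), $H$ is holomorphic for $|x|\le L/2$, $|y|\le2$. In the first case of (H), $H'$ and $\operatorname{Re}H(t_0)$ tend to zero. In the second case $H'=O(E+1)$. For the ball, $Q$ is single-valued and $Q^*=-Q$, so $H+H^*=-p(\partial_t)e=0$. In both cases we may thus assume that $H\to0$ uniformly. Hence $\operatorname{Re}V\ge-\rho$, that is, $|V/(V+2\rho)|\le1$.

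Let $t$ be real with $|x|\le2L/3$, and let $z=\gamma(t)$. On $J$ we have $f(t')\le C\lambda_0^{-2\beta}e^{B|s'|}|e^{\Psi(t')}|$. The function $\psi(t')=\Psi(t')+i/(z-t')$ satisfies

$$\psi(t)=i\Theta(z),\qquad\psi'(t)=0,\qquad\operatorname{Re}\psi''\le-c\lambda_0^3\ \text{ for }\lambda_0|t'-t|\le c .$$

By Lemma 6(b), this range of $t'$ contributes at most $Ce^{B|x|}|e^{i\Theta(z)}|$ to $V(z)$. The rest of $J$ contributes at most $e^{-\lambda_0(1+c-C\delta)}$, which is smaller.

The curve $\gamma$ is a graph of height $1+O(\delta)$. Apply the strip principle to $\log|Ve^{-i\Theta}/(V+2\rho)|$ between the real axis and $\gamma$. For $|x|\le L/4$ and below $\gamma$, we get

$$\Big|\frac V{V+2\rho}\Big|\le C\mathcal N|e^{i\Theta}|,\qquad\text{hence }\ a:=Ve^{-i\Theta}=O(\mathcal N)\ \text{ if }y\ge C\delta. \tag{6}$$

Above $\gamma$ we use Lemma 6(b) directly. Near the axis we use Carathéodory's inequality for functions whose real part is bounded below. Altogether, for $0<y\le2$ and $|x|\le L/4-1$,

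$$|V|\le Cy^{-1}e^{-\lambda_0(h(y)-C\delta)},\qquad h(y)=y\ \ (y\le1),\quad h(y)=2-1/y\ \ (y\ge1). \tag{7}$$

*Step 2: a holomorphic approximation of $f$.* On the Fourier side, $2\operatorname{Re}V(\cdot+i\eta)$ is $e^{-\eta|\tau|}P\,\widehat{f1_J}$. Therefore, as distributions,

$$f1_J=2\operatorname{Re}\int_0^{1.4/\lambda_0}\Xi(\eta)V(\cdot+i\eta)\,d\eta+F_0,\qquad\hat F_0=rP\,\widehat{f1_J},$$

where $r(\tau)=\hat K(\tau)-\int_0^{1.4/\lambda_0}\Xi\,e^{-|\tau|\eta}d\eta$.

Write $|\tau|=\lambda_0^2\xi^2$ with $\xi\ge0$, and ignore powers of $\tau$ and $\lambda_0$. Lemma 6(c) bounds $|rP|$ by $1$ for $\xi\le1/1.4$, and by $\exp(\lambda_0(2\xi-1.4\xi^2-1/1.4))$ otherwise. Maximizing in $\xi$,

$$|F_0|\le e^{\lambda_0(-2+0.85|y|+C\delta)}\qquad(|y|\le0.55).$$

Put $F_+(z)=\int_{0.6/\lambda_0}^{1.4/\lambda_0}\Xi(\eta)V(z+i\eta)\,d\eta$ and $F=F_0+F_++F_+^*$. This function is holomorphic for $|y|<0.6$. Note that $1/y+h(y)\ge2$, and that it exceeds $2.26$ for $y\le0.6$. By (7) and Cauchy's estimates, on the real interval $I=\{|x|\le L/5\}$,

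$$\|f-F\|_{C^2}\le e^{-2.2\lambda_0},\qquad|f'|\le e^{-\lambda_0(2-C\delta)}. \tag{8}$$

Now let $0.45\le-y\le0.55$. There $|e^\Psi|=e^{\lambda_0(-2+|y|+O(\delta))}$. The terms $F_0$ and $F_+^*$ are exponentially smaller. So is the part $|\lambda_0\eta-1|\ge\varepsilon_0$ of $F_+$, provided that $\delta\ll\varepsilon_0^2$; we may take $\varepsilon_0$ small.

In the remaining part replace $\Xi$ by $\Xi_{\lambda_0}$, and move the path through the saddle $\eta(z)$ of $i\Theta(z+i\eta)-1/\eta$. The second derivative there is $-(2+o(1))\eta^{-3}$. Laplace's method and (6) give

$$WF=c_0e^{i\Theta-i\ell}\big(a\circ\gamma+o(\mathcal N)\big). \tag{9}$$

*Step 3: complementarity.* Let $\tilde\rho=\rho+H+H^*$. Put $M=V+\tilde\rho/2$ for $y>0$, and extend it by $M=-M^*$ for $y<0$. By reflection,

$$M(z)=\frac i{2\pi}\int_I\frac{d\mu(t)}{z-t}+M_2(z),$$

where $M_2$ is holomorphic for $|x|\le L/6$, $|y|\le0.55$. It is $O(\lambda_0^C/|y|)$ on a larger rectangle, and hence $O(\lambda_0^C)$. Put

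$$\Pi=M^2-\tilde\rho^2/4,\qquad\text{so that }\ \Pi=V(V+\tilde\rho)\ \text{ for }y>0 .$$

For $t,t'\in I\cap\operatorname{supp}\mu$, use the divided difference identities

$$\frac{F(z)}{z-t}=F[t,z]+\frac{F(t)}{z-t},\qquad\frac{F(z)}{(z-t)(z-t')}=F[t,t',z]+\frac{F[t,t']}{z-t'}+\frac{F(t)}{(z-t)(z-t')}.$$

Both $f$ and $f'$ vanish on $I\cap\operatorname{supp}\mu$. By (8), $F(t)$ and $F[t,t']$ are at most $e^{-2.2\lambda_0}$ in modulus. We conclude that

$$-\frac4{\rho^2}WF\,\Pi=q+O\big(e^{-0.1\lambda_0}(1+\operatorname{dist}(s,\operatorname{supp}\mu)^{-2})\big), \tag{10}$$

where **$q$ is holomorphic across the real axis**, real on it, and bounded by $e^{C\lambda_0}$. By (9),

$$q=-\frac{4c_0}\rho e^{-i\ell}\big((a\circ\gamma)\,a^*+o(\mathcal N^2)\big)\qquad(0.45\le-y\le0.55). \tag{11}$$

Consider a real point where $fW\ge c>0$. By (8), its distance to $\operatorname{supp}\mu$ is at least $e^{-C\delta\lambda_0}$. At such a point $M$ is imaginary, so $-\Pi\ge\tilde\rho^2/4$. Then (10) yields

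$$fW\le(1+o(1))\,q+o(1). \tag{12}$$

Put $\kappa=\ell'(t_0)/\lambda_0$. In case (i), (5) gives $\kappa\asymp m^2/\lambda_0$ and $|e^{-i\ell}|\le e^{-c\kappa}$ in (11). Also $\lambda_0e^{-cL}=O(\kappa L^2e^{-cL})=o(\kappa)$. If $\kappa\to\infty$, the strip principle gives $q(0)\to0$, and (12) proves (i).

In all remaining cases $m^2/\lambda_0$ is bounded, and the strip principle gives $|q|\le Ce^{2B|x|}$ for $|x|\le L/8$. Pass to a subsequence along which $\kappa\to\kappa_\infty\ge0$, $\ell(t_0)\to\ell_0$ modulo $2\pi$, $q\to q_\infty$ in $|y|<0.55$, and $a\to a_\infty$ in $0<y<1$.

*Step 4: proof of (iii).* By (6), $\rho/2\le U\le2\rho$ for bounded $x$ and $C/\lambda_0\le y\le1/2$. Suppose that $\mu$ has no mass within distance $\eta'$ of $t$. Then $U(t+i\eta)\le2(\eta/\eta')U(t+i\eta')$ for $\eta\le\eta'$. So the gaps of $\operatorname{supp}\mu$ are $O(\lambda_0^{-2})$, as claimed in (ii).

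In the variable $\zeta$, the function $S=V/(V+\tilde\rho)$ converges along a subsequence on the upper half-plane. Its limit satisfies $|S_\infty|\le\min(1,Ce^{-\operatorname{Im}\zeta})$. The rescaled multipliers converge to the measure $\mu_\infty$ whose Poisson integral is $\rho\operatorname{Re}\frac{1+S_\infty}{1-S_\infty}$.

Apply the strip principle to $WFe^{-i\Theta}$ in $-1/2\le y\le0$, using (H), (8) and (9). It shows that $WF$ converges to an entire function $G$ with $|G|\le Ce^{|\operatorname{Im}\zeta|}$. Moreover $G\ge0$ on $\mathbb R$ and $G\mu_\infty=0$. By (10),

$$4GS_\infty=-q_\infty(s_*)(1-S_\infty)^2 .$$

Thus $G\not\equiv0$, $\mu_\infty$ is discrete, and $S_\infty$ is a meromorphic inner function without zeros. So $S_\infty=e^{ir(\zeta-\zeta_0)}$. The bound on $S_\infty$ gives $r\ge1$, and the bound on $G$ gives $r\le1$.

This proves the formula in (iii), and $q_\infty(s_*)>0$. The convergence holds in $C^2_{\rm loc}$ by (8). Near each zero of $G$, $fW$ is strictly convex and $\mu_\infty$ has mass $2\pi\rho$. This completes (iii).

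*Step 5: periodicity.* Put $Z(s)=q_\infty(s)e^{-2\ell_0s-\kappa_\infty s^2}$. By Step 4, $Z\ge0$ on $\mathbb R$. For $s=x-i/2$, (11) gives

$$q_\infty(s)=-\frac{4c_0}\rho e^{-i(\ell_0+\kappa_\infty s)}|a_\infty(x+i/2)|^2,$$

so $Z\le0$ on this line. By reflection in the two lines, $Z$ is entire with period $i$.

If $\kappa_\infty>0$, then $Z\to0$ as $|x|\to\infty$. So $Z=0$, and (i) follows from (12).

If $\kappa_\infty=0$, then $Z$ has exponential growth, so it is a finite sum $\sum d_ke^{-2\pi ks}$. For an extreme index $k$, the two sign conditions give $d_k>0$ and $(-1)^kd_k<0$. So $k$ is odd. ∎

## 4 THE CONTACT TIMES IN A GENERAL DOMAIN

Put $w(\lambda)=\lambda^{2\beta}e^{2\lambda}$. Where $f\ge0$ is small, define $\Lambda\le\infty$ as the large solution of $w(\Lambda)=1/f$, and put $u=\log\Lambda$. The function $u$ is continuous with values in $]-\infty,\infty]$, and it tends to infinity with $D(t)$.

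If $m^2/\lambda_0\to0$, then $W/w(\lambda)\to1$ by (5). If $m$ is fixed and $D(t_0)\to\infty$, then $E\to0$ by Lemma 4.

We say that a gauge *touches* $\Lambda$ at $t_0$ if $\lambda\le\Lambda$ on $J$, with equality at $t_0$. A number is *admissible* if it is not in $\pi+2\pi\mathbb Z$. For touching gauges, $q_\infty$ is nonzero by Proposition 7(ii) and bounded by (iii). So $\ell_0$ cannot be admissible, and we obtain:

**Corollary 8** *Given $m$ and $c>0$, there is $T_1$ such that no $m$-gauge with $\operatorname{dist}((\lambda'/\lambda)(t_0),\pi+2\pi\mathbb Z)\ge c$ touches $\Lambda$ at a point with $D(t_0)\ge T_1$.*

*Proof of Theorem 2.* Let $0<\alpha<\pi$ and $T<\infty$. Minimize $u+\log\cosh(\alpha(t-T/2))$ on $[T_1,T-T_1]$. By Corollary 8, a finite minimum is attained within distance one of an endpoint. Hence $u\ge\alpha D(t)-C$. This is the bound on $f$, and it persists for $T=\infty$.

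Now apply Proposition 7(ii) with the constant gauge $ce^{\alpha T/2}$. The gaps of the contact set in $[T/2-1,T/2+1]$ are $O(e^{-\alpha T})$, which gives the bound on $n(T)$. ∎

**Lemma 9** *Suppose that one of the following holds:*

- *$T=t^*=\infty$ and $u(t)/t\to\infty$;*
- *$\Omega$ is the ball, $t^*\in]0,T[$, and $(t-t^*)^2\Lambda(t)\to\infty$ as $t\to t^*$.*

*Then $f$ vanishes in a neighbourhood of $t^*$.*

*Proof.* We treat the left of $t^*$; the right is symmetric. Choose $K_1$ large, then $\alpha_0'\in2\pi\mathbb N$ large, and put $\alpha_n'=2^n\alpha_0'$.

In the first case, choose $\tau_0$ so large that $\Lambda\ge K_1\alpha_0'^2$ on $\mathcal U=[\tau_0-1,\infty[$. In the second case, let $\mathcal U$ be a neighbourhood of $t^*$, independent of $\alpha_0'$, on which $\Lambda\ge49K_1(t-t^*)^{-2}$, and put $\tau_0=t^*-7/\alpha_0'$. In both cases let $\tau_{n+1}=\tau_n+3/\alpha_n'$. We show by induction that

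$$\Lambda\ge K_1\alpha_n'^2\quad\text{on }[\tau_n,t^*[ .$$

This suffices, because $\lim\tau_n<t^*$.

Unless $u\equiv\infty$ on $[\tau_n,t^*[$, the function $u-\alpha_n't$ has a minimizer $t_0$ there. Suppose that $t_0\ge\tau_n+1/\alpha_n'$. Then $\lambda_0e^{\alpha_n'(z-t_0)}$ is a touching $m$-gauge, with $m=\max(\alpha_n',(t^*-t_0)^{-1})$ and $\lambda_0\ge K_1m^2$.

We claim that $\Lambda(t)\ge cK_1(t-t_0)^{-2}$ on $\mathcal U\setminus J$. If $m=\alpha_n'$ and $t\in[\tau_0,t^*[$, this follows from the induction hypothesis, because $[\tau_k,\tau_{k+1}]$ is at distance at least $1/\alpha_{k+1}'$ from $t_0$ for $k<n$. For the other points it follows from the choice of $\mathcal U$.

So $E$ in the first case, and $E/m$ in the second, is as small as we please, uniformly in $n$. This contradicts Proposition 7(ii) with $\ell_0=0$.

Thus $t_0<\tau_n+1/\alpha_n'$, and $\Lambda(t)\ge K_1\alpha_n'^2e^{\alpha_n'(t-\tau_n)-1}$. This completes the induction. ∎

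For a positive $\alpha\in2\pi\mathbb N$ and large $T_1$, put

$$u_\alpha(t)=\min\{u(t')+\alpha|t'-t|\ :\ D(t')\ge T_1\}.$$

Suppose that $D(t_0)\to\infty$ and that $\lambda_0=e^{u_\alpha(t_0)}$ is finite. Then (H) holds for the constant gauge $\lambda_0$, with $m=B=3\alpha$. We have $\ell_0=0$ and $q_\infty\le e^{2\alpha|s|}$.

**Lemma 10** *Consider such a sequence.*

*(a) If $u(t_0)=u_\alpha(t_0)$ and $\alpha'$ is admissible, then $t_0$ cannot minimize $u-\alpha't$ on intervals $|s|\le X$ with $X\to\infty$.*

*(b) If $u_\alpha(t_0)$ is attained at $t'$ with $D(t')\ge T_1+1$, then $\lambda_0|t'-t_0|$ is bounded and $q_\infty\not\equiv0$.*

*Proof.* In (a) we would have $0\not\equiv q_\infty\le e^{-2\alpha's}$ on $\mathbb R$. So $q_\infty$ would consist of one term, with $\pi k=\alpha'$ and $k$ odd.

In (b), Corollary 8 gives $|t'-t_0|\le1$. Moreover $u(t')=u_\alpha(t')$. Apply (a) at $t'$ with $\alpha'=\pm\alpha$ to bound $\lambda_0|t'-t_0|$. Then $f(t')w(\lambda_0)\ge c$. ∎

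*Proof of Theorem 1.* Suppose that $f$ does not vanish at all large times. By Lemma 9 and Theorem 2, $\alpha_*=\liminf u(t)/t$ lies in $[\pi,\infty[$.

Let $\alpha'>\alpha_*$ be admissible. Choose $t''>T_1+1$ at which $u-\alpha't$ is below its minimum on $[T_1,T_1+1]$. For $t>t''$, Corollary 8 places the minimizer on $[T_1,t+1]$ in $[t,t+1]$. Hence

$$\min_{[t,t+1]}u\le\alpha't+C. \tag{13}$$

Fix $\alpha\in2\pi\mathbb N$ with $\alpha>\alpha_*$. By (13), $u_\alpha(t)/t\to\alpha_*$, and Lemma 10(b) applies to every sequence $t_0\to\infty$. Let $k_-\le k_+$ be the extreme indices of a resulting $q_\infty$.

Suppose that $\pi k_-<\alpha'<\alpha_*$ for some admissible $\alpha'$. Then $u-\alpha't\to\infty$, so this function has a minimizer $t'$ on $[t_0,\infty[$. For bounded $s$, minimizing it amounts in the limit to maximizing $q_\infty e^{2\alpha's}$, which tends to infinity with $s$. Hence $\lambda_0(t'-t_0)\to\infty$. Since $|\alpha'|\le\alpha$, Lemma 10(b) at $t'$ shows that $u(t')=u_\alpha(t')$. This contradicts Lemma 10(a).

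If $\alpha_*<\alpha'<\pi k_+$, the same argument applies to the minimizer on $[T_1,t_0]$. This minimizer tends to infinity, because the minimum tends to $-\infty$.

Therefore $k_-=k_+=j:=\alpha_*/\pi$, and $j$ is odd. By Proposition 7(iii) and Lemma 10(b),

$$\lambda_0\big(u_\alpha(t_0+s/\lambda_0)-u_\alpha(t_0)\big)\to\pi js-\tfrac12\log d_j .$$

Taking $s=0$ gives $d_j=1$. Put $\lambda(t)=e^{u_\alpha(t)}$. Summing these increments,

$$\log\lambda(t+h)-\log\lambda(t)=(\pi j+o(1))h+o(1),$$

uniformly in $h\ge0$.

By Proposition 7(iii), near every large $t$ the contact times have spacing $\sim2\pi/\lambda^2$ and masses $\sim2\pi\rho/\lambda^2$. The slack between them has the stated profile, with height $\sim1/w(\lambda)$. So

$$n\sim\frac1{2\pi}\int^{t_n}\lambda^2\,dt\sim\frac{\lambda(t_n)^2}{4\pi^2j},$$

and the theorem follows. ∎

## 5 THE BALL

Let $p_k(\zeta)=\rho\prod_{i\le k}(1-\zeta^2/\sigma_i^2)$. Let $K_k$ be the probability density with Fourier transform $\prod_{i>k}(1+\tau^2/\sigma_i^2)^{-1}$. It is even and log-concave, being a convolution of two-sided exponentials. For $t>-\theta/2$,

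$$f_k:=p_k(\partial_t)f=K_k*\mu-\rho+p_k(\partial_t)e, \tag{14}$$

and $p_k(\partial_t)e\to0$ locally uniformly. All cutoffs in this section are of Gevrey order $3/2$, so multiplication by them preserves (3).

**Lemma 11** *The slack does not vanish to infinite order at any point of $[0,T]$.*

*Proof. The endpoints.* Suppose that $f$ is flat at $0$, and let $\chi$ be a cutoff near $0$. For $k\ge i$ we have $p_k(\sigma_i)=0$. Hence

$$\int_{t<0}\chi e^{\sigma_it}f_k=\int_{t<0}f\,p_k(\partial_t)(\chi e^{\sigma_it})=O(e^{-c\sigma_i}),$$

uniformly in $k$. As $k\to\infty$, the restriction of $K_k*\mu$ to $t<0$ concentrates at $0$. Along a subsequence its mass tends to some $m_0$. So $m_0=\rho/\sigma_i+O(e^{-c\sigma_i})$ for all $i$, which is absurd. The point $T$ is treated in the same way.

It remains to show that $f$ vanishes near every flat point $t^*\in]0,T[$. Indeed, the flat points then form an open and closed subset of $]0,T[$. This subset is empty because $0$ is not flat. We translate $t^*$ to $0$ and argue on the left side, the right side being symmetric.

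*First, $|t|\Lambda(t)\to\infty$.* Put $g=\chi f1_{\{t<0\}}\ge0$ and $\mathcal F(\zeta)=\int e^{\zeta t}g\,dt$. The function $g$ satisfies (3), so $|\mathcal F(i\tau)|\le C_\varepsilon e^{-(2-\varepsilon)\sqrt{|\tau|}}$. By the Phragmén–Lindelöf principle,

$$|\mathcal F(\zeta)|\le C_\varepsilon e^{-(2d-\varepsilon)\operatorname{Re}\sqrt\zeta}\qquad(\operatorname{Re}\zeta\ge0).$$

Test $p_k(\partial_t)g$ with $e^{rt}g$, $r>0$, and let $k\to\infty$. Near $0$ use (14) and $g\mu=0$. The part away from $0$ is $O(e^{-cr})$, by Plancherel's theorem and (3). On every line $\zeta=\sigma r+i\tau$ with $0<\sigma<1$, we obtain

$$\rho\,\mathcal F(r)=-\frac1{2\pi}\int p(\zeta)\mathcal F(\zeta)\mathcal F(r-\zeta)\,d\tau+O(e^{-cr}). \tag{15}$$

Suppose that $B_0=-\limsup r^{-1/2}\log\mathcal F(r)$ is finite. Write $B_0=2de^{\phi_0}$ with $\phi_0\ge0$. In the first quadrant write $\sqrt\zeta=\sqrt{\operatorname{Re}\zeta}\,(\cosh\phi+i\sinh\phi)$.

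For $\phi\le\phi_0$ use $|\mathcal F(\zeta)|\le\mathcal F(\operatorname{Re}\zeta)$. In the sector $\phi\ge\phi_0$ use the Phragmén–Lindelöf principle. This gives $\log|\mathcal F|\le\mathcal H+o(|\zeta|^{1/2})$, where

$$\mathcal H(\zeta)=-B_0\sqrt{\operatorname{Re}\zeta}\,\cosh\big((\phi-\phi_0)^+\big).$$

By (4), the exponent of the integrand in (15) is governed by $\sqrt r$ times

$$h(\sigma,\tau)=d(\operatorname{Re}+\operatorname{Im})\sqrt{\sigma+i\tau}+\mathcal H(\sigma+i\tau)+\mathcal H(1-\sigma+i\tau),\qquad\tau\ge0 .$$

For $\sigma=1/2$, $\sqrt2\,h$ equals $de^\phi-2B_0$ if $\phi\le\phi_0$, and $-d(e^\phi+2e^{2\phi_0-\phi})$ otherwise. So $\max h=-B_0$, attained only at $e^\phi=\sqrt2e^{\phi_0}$.

At that point the $\sigma$-derivatives of the two $\mathcal H$ terms cancel, and that of the first term is positive. Also $h\le-c\sqrt\tau$ for large $\tau$. Hence $\sup_\tau h<-B_0$ for $\sigma$ slightly below $1/2$. By (15), this contradicts the definition of $B_0$.

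So $B_0=\infty$. Since $\int_{2t}^0f\le e^{2r|t|}\mathcal F(r)$ and $f$ is Lipschitz, it follows that $|t|\Lambda(t)\to\infty$.

*Next, $t^2\Lambda(t)\to\infty$.* Fix $K_1>0$. For $r\to0$ choose $B_1\to\infty$ so slowly that $B_1r\to0$ and $\inf_{|t|\le r}|t|\Lambda(t)/B_1\to\infty$. For $0<|t|\le r$ put

$$\lambda(t)=\frac{B_1}{|t|}\Big(\frac r{|t|+\varepsilon_1}\Big)^{1/2}\frac r{|t|+\varepsilon_2},\qquad r(B_1r/K_1)^2\le\varepsilon_1\le r,\quad0<\varepsilon_2\le r .$$

At every $t_0$ this is an $m$-gauge with $m=5/|t_0|$. It satisfies $\lambda_0/m\ge cB_1$, $t^2\lambda\le K_1$ and $(\lambda'/\lambda)'\ge t^{-2}$.

We have $fW<1$ if $\varepsilon_1=\varepsilon_2=r$, and also if $|t|\ge r/2$. Moreover $fW\to0$ as $t\to0$, locally uniformly in the parameters. If $fW$ reached $1$ for some parameters, there would thus be parameters for which $\max fW=1$, attained at some $|t_0|<r/2$.

In that situation $E$ is bounded. Where $|t-t_0|\ge|t|/3$, use $|t|\Lambda\to\infty$. Elsewhere use $f\le1/W\le e^{-c\lambda_0}$. This contradicts Proposition 7(i) for small $r$.

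So $fW<1$ for all parameters. Take $\varepsilon_1$ minimal and let $\varepsilon_2\to0$. This gives $\liminf t^2\Lambda(t)\ge K_1/3$. Since $K_1$ is arbitrary, Lemma 9 concludes the proof. ∎

An accumulation point of contact times would be flat. So Lemma 11 proves the first assertion of Theorem 3.

**Lemma 12** *If $\theta=T=\infty$, then $j=1$.*

*Proof.* We follow one negative arch of $f_k$ from $k=0$ to $k=\infty$, and count the positive arches on its left. Let $t_0\to\infty$, and use the constant gauge $\lambda=e^{u_\alpha(t_0)}$. With the notation of Section 3, $\Theta=\lambda s$, $\tilde\rho=\rho$ and $q_\infty=e^{-2\pi js}$.

*Step 1: the phase.* The function $S=V/(V+\rho)$ is meromorphic across the axis, and $SS^*=1$. For bounded $x$ and $0\le y\le0.3$, we claim that $|Se^{-i\lambda s}|$ is bounded above and below.

For $y\ge C/\lambda$ this follows from (6), (10) and $|WF|\le Ce^{\lambda y}$. For smaller $y$ it follows from Proposition 7(iii): the poles and residues of $M$ converge, so $S\to e^{i(\zeta-\zeta_0)}$ locally uniformly in $\mathbb C$.

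The same holds around every point with $|x|\le\lambda^{1/10}$, since translating $J$ by $o(1)$ changes nothing in Section 3. In that range,

$$S=e^{i(\lambda s+\vartheta(s))},\qquad\nu=2\rho\operatorname{Re}\frac S{1-S},\qquad w(\lambda)f=\tfrac12q\,(1-\operatorname{Re}S)+O(e^{-c\lambda}). \tag{16}$$

Here $\vartheta$ is holomorphic for $|y|<1/4$ and real on the axis, and $\vartheta'=O(1+|x|)$. The second formula refers to boundary values. The third follows from (10) on $y=\pm0.01$ and the two constants theorem.

Along a subsequence, $\vartheta\to\vartheta_\infty$ and $a_\infty=\rho e^{i\vartheta_\infty}$. By (11),

$$\vartheta_\infty(s+i)-\vartheta_\infty(s)=2\pi ijs+\text{const},$$

and this relation makes $\vartheta_\infty$ entire. At $s=-i/2$ the left side is imaginary. Hence

$$\operatorname{Re}\vartheta_\infty(x+i)=\vartheta_\infty(x)-\pi j. \tag{17}$$

Let $\xi$ be the frequency dual to $s$. Put

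$$\varepsilon_k=\hat K_k(\lambda),\qquad y_k=-(\log\hat K_k)'(\lambda).$$

The numbers $y_k$ decrease from $y_0=1+o(1)$ to $0$, by steps at most $2/\lambda$.

*Step 2: the range $k\ge1$, $\lambda y_k\ge1.7\log\lambda$.* We claim that, uniformly in these $k$ and in $|s|\le1$,

$$f_k=2\rho\,\varepsilon_k\big(\operatorname{Re}e^{i\lambda s+i\vartheta_\infty(s+iy_k)}+o(1)\big). \tag{18}$$

Put $\chi=e^{-s^2}$ and $\varphi(\xi)=\varepsilon_k^{-1}\int f_k\chi e^{-i\xi s}ds$. By symmetry it suffices to consider $\xi\ge0$.

For $\xi\ge\lambda/2$ we have $\hat K_k(\xi+\xi')\le\hat K_k(\xi)e^{C|\xi'|}$. Hence

$$K_k*(\chi e^{-i\xi s})=\hat K_k(\xi)e^{-i\xi s}g_\xi,$$

where $g_\xi$ is entire, and bounded in the Schwartz class on the lines $|y|\le1$. We pair this with $\nu$.

- Since $-\log\hat K_k$ is convex in $\log\xi$, we get $|\varphi|\le C(\xi/\lambda)^{-\lambda y_k}$ for $\xi\ge\lambda$. As $1.7\log1.9>1$, this gives $\int_{1.9\lambda}^\infty|\varphi|\to0$.
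- For $\lambda\le\xi\le1.9\lambda$, write $S/(1-S)=S+S^2/(1-S)$ in (16). Integrate the first term by parts. Move the second term to $y=0.1$, and the conjugate terms to $y=-0.1$. This gives $|\varphi|\le C(1+|\xi-\lambda|)^{-2}$.
- For fixed $\xi'$ we have $\hat K_k(\lambda+\xi')/\varepsilon_k=e^{-y_k\xi'}+o(1)$. The same computation then gives
$$\varphi(\lambda+\xi')=\rho\int e^{i\vartheta_\infty(s+iy_k)}\chi e^{-i\xi's}ds+o(1).$$

For $0\le\xi\le\lambda$ we move $p_k(\partial_t)$ onto the test function instead. Its symbol is an even polynomial with positive coefficients, and its value at $\lambda$ is comparable to $\varepsilon_kw(\lambda)$. So $\varphi=\int w(\lambda)fe^{-i\xi s}g_\xi\,ds$, where every derivative of $g_\xi$ is $O((1+\xi)^2\lambda^{-2}e^{-B'|s|})$ for every $B'$.

We have $w(\lambda)|f|\le Ce^{B|s|}$ on $\mathbb R$. Inserting (16) and integrating by parts,

$$|\varphi|\le C\lambda^{-2}+C(1+|\xi-\lambda|)^{-2}.$$

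Fourier inversion now proves (18).

*Step 3: the range $\lambda y_k<1.7\log\lambda$.* Let $s_\infty=o(1)$ be a real point where $S=-1$. We claim that $f_k(s_\infty)<0$.

In this range $\sigma_{k+1}/\lambda^2\to\infty$. Hence $\varepsilon_k\ge\lambda^{-0.86}$ and $\hat K_k(2\lambda)=\varepsilon_k^{4+o(1)}$. The standard deviation of $K_k$ is $O(\sqrt{\log\lambda}/\lambda)$, so masses with $|s|\ge1$ are negligible.

Put $\lambda'=\lambda+C$. By (16), the $n$-th mass on either side of $s_\infty$ is at distance at least $(2n-1)\pi/\lambda'$. In the variable $s$, its size is at most $2\pi\rho/(\lambda-C)$. Since $K_k$ is unimodal, Poisson summation gives

$$f_k(s_\infty)+\rho\le\rho\,m_k+O(1/\lambda),\qquad m_k=1+2\sum_{n\ge1}(-1)^n\hat K_k(n\lambda').$$

The series is alternating, so $m_k\le1-c\varepsilon_k$ while $\varepsilon_k$ stays away from $1$. If $\varepsilon_k\to1$, then $m_k\to0$, by the exponential tails of log-concave densities. The claim follows.

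*Step 4: counting.* Fix $t_0$ large. Number all the contact times $t_1<t_2<\cdots$, and let $t_n$ be the one nearest to $t_0$.

By (17) and (18), $f_1<0$ near $t_n$. Follow this trough of (18) as $y_k$ decreases, and then stay at the resulting point $s_\infty$ of Step 3. We obtain times $r_0=t_n,r_1,r_2,\ldots$ such that $f_{k+1}<0$ on the closed interval between $r_k$ and $r_{k+1}$.

By (17), the final point $r_\infty$ lies $j/2$ periods to the left of $t_n$. So there are $n-(j+1)/2$ contact times before it.

Let $n_k$ be the number of components of $\{f_k>0\}$ to the left of $r_k$. Clearly $n_0\ge n-1$. We have $f_{k+1}=f_k-f_k''/\sigma_{k+1}^2$, and $f_k\to-\rho$ at $-\infty$. So $f_{k+1}>0$ at the maximum of $f_k$ on each component, and $f_{k+1}\le0$ at the minimum between two components. Thus $n_{k+1}\ge n_k$.

As $k\to\infty$, $f_k\to-\rho$ away from the masses. Near $t_i$ we have $f_k=\mu(\{t_i\})K_k(\cdot-t_i)-\rho+o(1)$ in $C^1$. By log-concavity, $|K_k'|$ is large at the crossings, so each mass produces one component. Therefore $n-1\le n-(j+1)/2$, and $j=1$. ∎

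*End of the proof of Theorem 3.* Let $\theta=\infty$. The lower bound for $n(T)$ is Theorem 2. For the upper bound, take a sequence $T\to\infty$ along which the solutions converge. The multiplier is unique, hence symmetric about $T/2$, so it suffices to count in $[0,T/2]$.

The limit has no flat point. By Rolle's theorem, the number of contact times in any fixed interval therefore stays bounded.

The limit has $j=1$. For $\pi<\alpha'<2\pi$, the proof of (13) then works for all large $T$ with the same $t''$. Take $\alpha=2\pi$. We get $\lambda(t):=e^{u_\alpha(t)}\le Ce^{\alpha't}$ for $T_1\le t\le T/2$, and Lemma 10(b) applies at all large such $t$.

Suppose that an interval of length $c/\lambda$ at $t$ contains $\lceil3\lambda\rceil$ zeros of $f$, with $c$ small. Lagrange interpolation and (3) give $f\le Ce^{-3\lambda}$ on it. For large $t$ this contradicts $q_\infty\not\equiv0$. Hence

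$$n(T)\le C+C\int_{T_1}^{T/2}\lambda^2\,dt\le Ce^{\alpha'T}.$$

Letting $\alpha'\to\pi$ finishes the proof. ∎

The existence of measure multipliers for parabolic boundary control is established in Raymond (1996) and Casas (1997), for much more general equations but without information on their structure. For ordinary differential equations, Robbins (1980) found contact times accumulating geometrically at a constraint of order three. Betts, Campbell and Engelsone (2007) discuss the numerical effects of constraints of high order. The constraint in (P) has infinite order. For control constraints, Christof (2025) constructs a parabolic bang-bang control with infinitely many switchings. The usual turnpike estimates are simply exponential (Geshkovski and Zuazua, 2022).

The closest counting law comes from information theory. Abbott and Machta (2019) predicted a power $4/3$ for the number of atoms of the optimal input of a Gaussian channel, and Fan, Zou, Gao and Wang (2026) proved an exact law. They too use the value and derivative contact conditions to constrain the slope of the density of atoms. Their kernel is entire, whereas ours is not analytic, so that even discreteness has to be proved. The use of $M^2$ in (10) is modelled on the loop equations of random matrix theory. The count in Lemma 12 is the classical variation diminishing argument (Karlin, 1968).
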